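# Implicit Regularization Reaches the Information-Theoretic Limit for Tubal Tensor and Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trajectory of plain gradient flow on an overparametrized tubal factorization when the number of Gaussian measurements is close to the number of unknowns. The ground truth is a positive semidefinite $n\times n\times k$ tensor of tubal rank $r$ with distinct Fourier eigenvalues, so it has about $nrk$ degrees of freedom. Matrices are the case $k=1$. For $rk$ above a constant and $n$ large, we prove that the flow from a vanishing random initialization recovers the tensor exactly from $1.6\,nrk$ measurements, for every width and every condition number. If the eigenvalues are spread over many scales, $(1+\epsilon)nrk$ measurements suffice, which is optimal. The flow uses no perturbation, penalty, stopping rule or knowledge of the rank. We also obtain formulas for the duration, test error and training error of each plateau of the trajectory, with or without label noise.

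## 1 Introduction

An overparametrized factorization can fit a few measurements in many ways, and gradient methods started near the origin tend to select a fit of low rank. How strong is this implicit regularization? If it acts like the nuclear norm, as conjectured in [10], it should need three Gaussian measurements per degree of freedom [3, 9]. If it acts like the rank, one should be enough. Existing recovery guarantees cannot distinguish these possibilities, because they require far more measurements than either.

**Related work:** Recovery from small initialization was proved for matrices in [15, 23] and for tubal tensors by Karnik, Veselovska, Iwen and Krahmer [13], whose model we adopt. For Gaussian measurements their restricted isometry assumption amounts to $m\gtrsim\kappa^8r^2nk$, where $\kappa$ is a condition number. Liu et al. [18] treat noise under a similar assumption. A linear dependence on the rank, $m\gtrsim\kappa^2rn$, is known for matrices with spectral initialization and known rank [24, 16]. Small initialization, overparametrization and the removal of $\kappa$ are listed as open in [16]. Purpose-built algorithms come close to the information-theoretic limit in experiments [25, 21].

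Experiments in [4] suggested that the implicit bias differs from the nuclear norm. Li, Luo and Lyu [17] proposed that the flow learns one component at a time, and Jin et al. [12] proved this under a strong isometry assumption. We follow their picture. The benefit of decaying coefficients for greedy methods is familiar from sparse recovery [11]. Martin, Biroli and Bach [20] use nonrigorous mean-field theory to study recovery thresholds of gradient flow at extensive rank. Agterberg and Vidal [2] show that, for $m\gg nr^2$ and known rank, local minima behave like truncations of a spiked random matrix.

**Our contribution:** We prove that unmodified gradient flow recovers the ground truth above an explicit threshold. The threshold is always below $1.6$ times the number of degrees of freedom, and the factor tends to $1$ for spread spectra. To our knowledge, this is the first proof that implicit regularization alone attains the information-theoretic sampling limit. We also compute the limiting learning curve.

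The result is asymptotic. It requires distinct eigenvalues and a large value of $rk$, and it does not quantify how small the initialization or the step size must be.

**Organization:** Section 2 fixes notation, Section 3 states the results, and Section 4 outlines the argument. Section 5 evaluates the threshold and Section 6 concludes. The appendices contain the proof of the main theorem.

## 2 Notation and Preliminaries

The Fourier transform along the tubes turns the tubal product into a product of block-diagonal matrices, and the tubal transpose into the adjoint [14]. The slices of a real tensor are real or come in conjugate pairs. We keep each real slice with weight $d=1$ and one slice from each pair with weight $d=2$, and call these the *blocks*. Set
$$\langle A,B\rangle=\sum_{\text{blocks }j}d^{(j)}\operatorname{Re}\operatorname{tr}(A_j^*B_j).$$
This is $k$ times the entrywise inner product of tensors. Its norm is $\|\cdot\|_F$, while $\|\cdot\|$ is the spectral or Euclidean norm.

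Tubal-symmetric tensors form the space $\mathbb S$ of Hermitian block-diagonal matrices, and $\mathcal U*\mathcal U^\top$ becomes $UU^*$. Each block of a standard Gaussian element of $\mathbb S$ is a real or complex Wigner matrix with spectral edge $\sqrt{2n}$.

## 3 Main Results

**Problem Formulation** Let every block of
$$X_\star=\sum_{i=1}^N\lambda_ix_ix_i^*,\qquad\lambda_1>\dots>\lambda_N>0,$$
have rank $r$, where the $x_i$ are orthonormal eigenvectors. Let $d_i$ be the weight of the block of $x_i$, so that $\sum_id_i=rk$. We observe
$$y=\mathcal A(X_\star)+\sigma g_0,\qquad\mathcal A(Z)_l=m^{-1/2}\langle W_l,Z\rangle .$$
Here $W_1,\dots,W_m$ are independent standard Gaussians in $\mathbb S$, and $g_0\sim\mathcal N(0,I_m/m)$ is independent of them. Up to scaling, this is sensing with i.i.d. Gaussian tensors. We fix $r,k,\sigma$ and the $\lambda_i$, and let $n\to\infty$ with $m/n\to M$.

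For any width $R\ge r$, let $U_0$ be an $n\times R\times k$ Gaussian tensor. With $\ell(U)=\frac14\|y-\mathcal A(UU^*)\|^2$, consider
$$\dot U=-\nabla\ell(U)=\mathcal A^*\big(y-\mathcal A(UU^*)\big)U,\qquad U(0)=\alpha U_0,\qquad X^\alpha(t)=U(t)U(t)^*.$$

**Results** For $0\le p\le N$ define
$$\mathcal E_p(u)=\sum_{i\le p}d_i\Big(1+\frac{3u}{2\lambda_i^2}\Big)+\frac1{2u}\Big(\sigma^2+\sum_{i>p}d_i\lambda_i^2\Big),\qquad
\mathcal S_p(u)=\sum_{i\le p}d_i\frac{(1+u/\lambda_i^2)^2}{1-u/\lambda_i^2}.$$
The threshold is
$$M_\star=\max\Big\{rk,\ \max_{0\le p<N}\ \inf_{0<u<\lambda_{p+1}^2}\max\{\mathcal E_p(u),\mathcal S_p(u)\}\Big\}.$$
Let $u_p$ be the smallest positive solution of $\mathcal E_p(u)=M$, and put
$$\theta_p=1-\frac1M\sum_{i\le p}d_i\Big(1+\frac{u_p}{\lambda_i^2}\Big),\qquad
\psi_p(\lambda)=\begin{cases}\lambda+u_p/\lambda,&\lambda^2>u_p,\\2\sqrt{u_p},&\text{otherwise.}\end{cases}$$
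With $\lambda_{N+1}=0$, define $0=\tau_0<\tau_1<\dots<\tau_{N+1}$ recursively by
$$\sum_{q\le p}(\tau_{q+1}-\tau_q)\,\theta_q\,\psi_q(\lambda_{p+1})=1.\tag{3.1}$$
When $\sigma=0$, set instead $u_N=0$ and $\tau_{N+1}=\infty$.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ there is $\rho_0(\epsilon)$ such that the following holds if $rk\ge\rho_0(\epsilon)$ and $M\ge(1+\epsilon)M_\star$. The quantities above are well defined. Each statement below holds with probability tending to one, for every $R\ge r$ and almost every $U_0$.*

*(a) If $\sigma=0$, then*
$$\lim_{\alpha\to0}\ \lim_{t\to\infty}X^\alpha(t)=X_\star .$$
*Likewise, gradient descent $U^{(i+1)}=U^{(i)}-\mu\nabla\ell(U^{(i)})$ from $\alpha U_0$ satisfies $\lim_{\alpha\to0}\limsup_{\mu\to0}\|\lim_iU^{(i)}U^{(i)*}-X_\star\|_F=0$.*

*(b) Let $\sigma\ge0$, $0\le p\le N$ and $\tau\in(\tau_p,\tau_{p+1})$. As $\alpha\to0$, $X^\alpha(\tau\log\frac1\alpha)$ converges to a matrix $X_p$ with the same block ranks as $\sum_{i\le p}\lambda_ix_ix_i^*$. As $n\to\infty$,*
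$$\|X_p-X_\star\|_F^2=2Mu_p-\sigma^2+o(1),\qquad\|y-\mathcal A(X_p)\|^2=2Mu_p\theta_p^2+o(1).$$

**Corollary 3.2.** *Let $\sigma=0$.*

*(a) Always $M_\star\le1.59\,rk$. Hence $1.6\,nrk$ measurements give exact recovery once $rk$ exceeds an absolute constant.*

*(b) If no interval $[x,2x]$ contains more than $w$ of the $rk$ nonzero Fourier eigenvalues, then $M_\star\le rk+3w$. Hence $(1+\epsilon)nrk$ measurements give exact recovery if $w\le\epsilon rk/9$ and $rk\ge\rho_0(\epsilon/3)$.*

The count in (b) is optimal. Positive semidefinite tensors with these ranks form a manifold of dimension $nrk-O(1)$. If $M<rk$, then $\mathcal A$ is almost surely a submersion of this manifold at $X_\star$, so a continuum of such tensors fits the data. The hypothesis of (b) is compatible with a condition number $2^{O(1/\epsilon)}$, independent of $n,r,k$.

In either case of the corollary, for small $\sigma$, the error on the last plateau is
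$$2Mu_N-\sigma^2=\frac{rk}{M-rk}\,\sigma^2+O(\sigma^4).$$
To first order, this is the risk of least squares on the tangent space at $X_\star$, if that space were known.

## 4 Proof Outline

The trajectory alternates between two stages.

*(I) The plateau stage.* The flow rests near a critical point with $p$ components. We show that stable critical points can be compared, at polynomial cost in probability, with truncations of a spiked Wigner matrix. The tool is the Kac–Rice formula, in the spirit of [5], together with a nonasymptotic determinant bound. The equation $\mathcal E_p(u)=M$ has the form of a state evolution fixed point (compare [21]). The inequality $\mathcal S_p(u)<M$ plays the role of the de Almeida–Thouless stability condition.

*(II) The transition stage.* One new component grows. Because $rk$ is large, the old components respond almost linearly, and their response is small in spectral norm. The flow therefore reaches another stable critical point. Stage (I) then identifies that point afresh, so errors do not accumulate.

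**Additional challenges near the threshold**

- Nearly equal eigenvalues create almost flat directions. We first delete the directions not yet learned and later restore them using independence. This is a leave-out argument in the tradition of [19, 24].
- Weak components initially lie inside the noise bulk. We must show that earlier transitions do not cancel them, and the flow has no injected noise to help. We prove the required transversality by deforming $\mathcal A$ through an eigenvalue crossing.

## 5 Explicit Thresholds

*Proof of Corollary 3.2.* (a) Put $x=\sum_{i\le p}d_i/(rk)<1$ and $u=s\lambda_{p+1}^2$. Since the eigenvalues are ordered,
$$\frac{\mathcal E_p(u)}{rk}\le x\Big(1+\frac{3s}2\Big)+\frac{1-x}{2s},\qquad\frac{\mathcal S_p(u)}{rk}\le x\,\frac{(1+s)^2}{1-s}.$$
Choose $s$ as follows.

| $x$ | $s$ | first bound | second bound |
|---|---|---|---|
| $[0,1/2]$ | $1/3$ | $3/2$ | $4/3$ |
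| $[1/2,2/3]$ | $2/7$ | $89/56$ | $54/35$ |
| $[2/3,3/4]$ | $1/4$ | $19/12$ | $25/16$ |
| $[3/4,1)$ | $1-x$ | $37/24$ | $25/16$ |

Every bound is below $1.59$.

(b) Summing over dyadic intervals gives $\sum_{i>p}d_i\lambda_i^2\le\frac43w\lambda_{p+1}^2$ and $\sum_{i\le p}d_i\lambda_i^{-2}\le\frac43w\lambda_{p+1}^{-2}$. Take $s=1/3$ and use $(1+a)^2/(1-a)\le1+5a$ for $0\le a\le1/3$. ∎

## 6 Conclusion and Outlook

For spread spectra, small initialization is asymptotically as sample-efficient as exact rank minimization. We do not know whether $M_\star$ is the true threshold for nearly flat spectra. Repeated eigenvalues, small $rk$, and quantitative bounds on $\alpha$ also remain open.

## A Outline of Appendices

Appendix B sets up the geometry. Appendices C and D treat plateaus and transitions with the unlearned directions deleted, and Appendix E restores those directions. Appendix F proves transversality, and Appendix G proves Theorem 3.1. The random matrix lemmas are in Appendix H.

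## B Additional Notation

**Conventions.** Constants $c,C$ depend only on $\epsilon$. Constants $c_1,C_1$ may also depend on $r,k,M,\sigma$ and the spectrum, but not on $n$. A statement holds with *overwhelming probability* if, for each fixed tolerance in its $o(1)$ terms, it fails with probability exponentially small in $n$.

For $p<N$, take a nearly optimal $u$ in the definition of $M_\star$ and divide it by $1+\epsilon/4$. This raises $\mathcal E_p$ by at most that factor. Since $\mathcal E_p(0^+)=\infty$ and $\mathcal S_p$ is nondecreasing, $u_p$ exists and
$$u_p\le(1-c)\lambda_{p+1}^2,\qquad\mathcal S_p(u_p)\le(1-c)M,\qquad\theta_p\ge c.\tag{B.1}$$

To absorb the noise, append one real coordinate to $\mathbb S$. In this coordinate $X_\star$ has entry $\sigma$, every $UU^*$ has entry $0$, and $\mathcal A$ has column $g_0$. Matrix products and spectral norms ignore it. Write
$$\Delta=X_\star-X,\quad\zeta=\|\Delta\|_F^2,\quad z=\mathcal A\Delta,\quad\theta=\|z\|/\sqrt\zeta,\quad\mathcal H=\mathcal A^*\mathcal A,\quad G=\mathcal H\Delta,\quad f=\tfrac12\|z\|^2.$$
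The flow is $\dot X=GX+XG$. Let $\|\mathcal A\|_{\rm lr}$ be the norm of $\mathcal A$ on matrices with block ranks at most $20r$. Since $m\ge nrk$, the usual covering argument gives $\|\mathcal A\|_{\rm lr}\le C$ with overwhelming probability. We work on this event.

**Deleted directions.** In each block choose a unit vector in $\ker X_\star$. Append these vectors to the list $(x_i)$, with indices $i>N$ and $\lambda_i=0$. We use the following notation.

- $\mathbb S_p$ is the space of Hermitian block matrices annihilating all $x_i$ with $i>p$, and $Z^{[p]}$ is the projection of $Z$ onto it.
- $\mathcal M_p$ is the manifold of positive semidefinite matrices with the block ranks of $X_\star^{[p]}$.
- $\mathcal M_p'=\mathcal M_p\cap\mathbb S_p$.
- $\pi_p$ is the nearest-point map onto $\mathcal M_p$. It keeps the leading eigenpairs in each block.

**Fixed-rank calculus.** Let $Q$ project onto $\ker X$, and let $X^\dagger$ be the pseudoinverse. The tangent space is $T_X=\{\xi:Q\xi Q=0\}$. On it define
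$$\langle\xi,S[X,G]\xi\rangle=2\langle G,Q\xi X^\dagger\xi Q\rangle,\qquad H[X,G]=P_{T_X}\mathcal HP_{T_X}-S[X,G],\qquad\Lambda\xi=X\xi+\xi X.$$
Then $H[X,G(X)]$ is the Hessian of $f$ in the chart
$$\xi\mapsto X+\xi+Q\xi\big(X+(I-Q)\xi(I-Q)\big)^\dagger\xi Q.\tag{B.2}$$
If $GX=0$, the nonzero eigenvalues of $S[X,G]$ are the ratios of an eigenvalue of $G$ to a nonzero eigenvalue of $X$ in the same block. Each has multiplicity $d$. At a critical point, the flow on the manifold has linearization $-\Lambda H$.

**Lemma B.1.** *Suppose the nonzero eigenvalues of $X$ are at least $a$, $\|G(X)\|\le1/a$, $H[X,G(X)]\succeq a$ and $\|P_{T_X}G(X)\|_F\le\delta$. If $\delta$ is small in terms of $a$, then $f$ has a nondegenerate local minimizer on the manifold within $O(\delta)$ of $X$. Trajectories in the manifold starting within Frobenius distance $\delta$ of $X$ converge to it exponentially. All constants depend only on $a$.*

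*Proof.* We have $f(X+Z)-f(X)=-\langle G,Z\rangle+\frac12\|\mathcal AZ\|^2$. The nonlinear part of (B.2) has bounded derivatives in nuclear norm. So $f$ has bounded third derivatives in the chart, and it is strongly convex on a ball of fixed radius. A small sublevel set in this ball is invariant, and on it $-\dot f\gtrsim\|P_TG\|_F^2\gtrsim f-\min f$. ∎

## C Analysis of the Plateau Stage

In this appendix we exclude the case $(p,\sigma)=(N,0)$, so that $\zeta\ge c_1$ on $\mathcal M_p'$. For $X\in\mathcal M_p'$, let $S$ be the form $S[X,G]$ on $T_X\cap\mathbb S_p$. Call a critical point of $f$ on $\mathcal M_p'$ *regular* if
$$\zeta\le C_1,\qquad c_*\le\theta\le1/c_*,\qquad\|S\|\le(1-c_*)\theta,\qquad\theta^2\operatorname{tr}(\theta-S)^{-2}\le(1-c_*)m.\tag{C.1}$$
The constant $c_*=c_*(\epsilon)$ is fixed in Lemma D.3.

For $\zeta'>0$, define the *comparison model* by
$$Y=X_\star+\sqrt{\zeta'/m}\,W,\qquad X=\pi_p(Y^{[p]}),\qquad\theta=\langle Y-X,\Delta\rangle/\zeta,\qquad G=\theta(Y-X),$$
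$$\mathcal H=\frac{G\otimes G}{\theta^2\zeta}+P_{\Delta^\perp}\tilde{\mathcal A}^*\tilde{\mathcal A}P_{\Delta^\perp}.\tag{C.2}$$
Here $W$ is standard Gaussian, and $\tilde{\mathcal A}$ is an independent operator with $m-1$ rows and i.i.d. $\mathcal N(0,1/m)$ entries.

**Lemma C.1.** *For every measurable set $\mathcal B$, the probability that some regular critical point has $(X,G,\mathcal H)\in\mathcal B$ is at most*
$$n^{C_1}\sup_{c_1\le\zeta'\le2C_1}\mathbb P_{\zeta'}\big(\text{(C.1) holds},\ |\zeta/\zeta'-1|\le1/n,\ (X,G,\mathcal H)\in\mathcal B\big)^{1/4}.$$

*Proof.* Let $n_0$ be the ambient dimension and $D=\dim\mathcal M'_p$. Fix $X$. Then $m\theta^2\sim\chi_m^2$, and given $z$,
$$G=\theta^2\Delta+\theta\sqrt{\zeta/m}\,P_{\Delta^\perp}W.$$
Given $G$, the operator $\mathcal H$ has the law (C.2). The density of $G$ is
$$p_X(G)=\frac{(m/2)^{m/2}}{\Gamma(m/2)\sqrt\zeta}\;\theta^{m-n_0-1}\Big(\frac m{2\pi\zeta}\Big)^{(n_0-1)/2}\exp\Big(-\frac{m\|G\|_F^2}{2\theta^2\zeta}\Big),\qquad\theta^2=\frac{\langle G,\Delta\rangle}\zeta.$$
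Put $\nu=G/\theta$, $Y=X+\nu$ and $J(\theta)=\theta-1-\log\theta$. Then $\|Y-X_\star\|_F^2=\|\nu\|_F^2-2\theta\zeta+\zeta$. Stirling's inequality gives
$$\theta^{n_0}p_X(G)\le\theta^{-1}e^{-mJ(\theta)}\varphi_{\zeta/m}(Y-X_\star),\tag{C.3}$$
where $\varphi_s$ is the density of $\mathcal N(0,sI_{n_0})$.

The map $\mathcal A\mapsto G(X)$ is a submersion wherever $z\neq0$. The coarea formula therefore gives the Kac–Rice identity (compare [6, Ch. 6]): the expected number of points in question is
$$\int_{\mathcal M'_p}dX\int_{\text{normal space}}dG\;p_X(G)\,\mathbf 1_{(C.1)}\,\mathbb E\big[|\det H|\,\mathbf 1_{\mathcal B}\mid G\big].$$

By (C.2), $H$ differs by rank at most three from $A^\top A-S$, where $A$ is an $m\times D$ Gaussian matrix. Interlacing of singular values gives
$$|\det H|\le(m\|H\|/\theta)^3\,|\det(A^\top A-S+\mathrm i\theta/m)|.$$
By Hölder's inequality and Lemma H.2, the conditional expectation is at most
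$$n^{C_1}\det(\theta-S)\,e^{mJ(\theta)}\,\mathbb P(\mathcal B\mid G)^{1/4}.\tag{C.4}$$

Since $G=\nu\langle\nu,\Delta\rangle/\zeta$, we have $dG=2\theta^{n_0-D}d\nu$. Also $dY=\det(I-S/\theta)\,dX\,d\nu$. Thus
$$\det(\theta-S)\,dX\,dG=2\theta^{n_0}\,dY.$$
This change of variables is injective on (C.1), because $\|S\|<\theta$ forces $X=\pi_p(Y^{[p]})$. The exponential factors in (C.3) and (C.4) cancel.

Finally, round $\zeta$ up to a point $\zeta'$ of a geometric grid with ratio $1+1/n_0$. The grid has $O(n_0)$ points, and $\varphi_{\zeta/m}\le2\varphi_{\zeta'/m}$. Sum over the grid and apply Jensen's inequality. ∎

Thus every property that holds with overwhelming probability in the model, on the indicated event, also holds at all regular critical points.

**Lemma C.2.** *With overwhelming probability, every regular critical point has the following properties, where $Y=X+G/\theta$.*

*(i) $\zeta=2Mu_p+o(1)$, $\theta=\theta_p+o(1)$, $X=\pi_p(Y)+o(1)$ and $\|GX\|=o(1)$.*

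*(ii) The conclusions of Lemma H.1 hold with $u=u_p$ for $Y^{[p+1]}$, and for $Y+B$ whenever $B=\sum_{i>p}(\lambda_i'-\lambda_i)x_ix_i^*$ with $\lambda_i'\in[0,\lambda_{p+1}]$.*

*(iii) For all such $B$, $H[X,G+\theta B]\succeq c_1$ on the full space $T_X$.*

*Proof.* Work in the model, with $u=n\zeta'/(2m)$. The bound on $\|S\|$ forces the retained eigenvalues to be outliers, so $u\le(1-c)\lambda_p^2$ if $p\ge1$. Lemma H.1 gives
$$\zeta=2u\,\mathcal E_p(u)+o(1),\qquad\langle Y-X,\Delta\rangle=\zeta-2u\sum_{i\le p}d_i(1+u/\lambda_i^2)+o(1),$$
and (C.1) gives $\mathcal S_p(u)\le(1-c_*)M+o(1)$.

Since $\zeta=2Mu+o(1)$, the convex polynomial $u(\mathcal E_p(u)-M)$ nearly vanishes at $u$. Its derivative there is
$$\sum_{i\le p}d_i(1+3u/\lambda_i^2)-M\le\mathcal S_p(u)-M\le-c_*M+o(1).$$
So its smallest root $u_p$ exists, and $u=u_p+o(1)$.

The retained eigenvalues of $Y$ are separated, and their eigenvectors have overlap $o(1)$ with each $x_i$, $i>p$. Compressing $Y$ or adding $B$ therefore changes $\pi_p(Y)$ by $o(1)$. This proves (i) and (ii).

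The form $H[X,G]$ decreases as $G$ increases, so for (iii) we may take all $\lambda_i'=\lambda_{p+1}$. Apply Lemma H.3(a) on the tangent space at $\pi_p(Y+B)$, with $\omega=\Delta/\sqrt\zeta$. Its hypotheses follow from (H.1), (H.2) and $\psi_p(\lambda_{p+1})<\psi_p(\lambda_p)$, with margin $c_1$ and $\kappa=o(1)$. The first term of (C.2) is nonnegative and may be dropped. ∎

## D Analysis of the Transition Stage

Fix $p<N$ and rescale so that $\lambda_{p+1}=1$. Put $d=d_{p+1}$ and $b_*=1+u_p$. In this appendix, tangent spaces, $G$ and the values of $\mathcal H$ are compressed to $\mathbb S_{p+1}$.

Let $X=UU^*$ be critical on $\mathcal M_p\cap\mathbb S_{p+1}$, with $U$ of full column rank. Suppose $G$ has a simple top eigenpair $(\beta,v)$, with $\beta>0$, in the block of $x_{p+1}$. Append a zero column to that block of $U$. The linearization of $\dot V=G(VV^*)V$ at $(U,0)$ is symmetric with top eigenvalue $\beta$. The contraction principle gives a solution
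$$V(t)=(U,0)+e^{\beta t}(0,v)+O(e^{2\beta t}),\qquad t\to-\infty,\tag{D.1}$$
with constants independent of $n$. We call $VV^*$ the *escape orbit*.

Set $E=vv^*$, $\tilde G=G-\beta E$ and $\tilde X=X+b_*E$, and let $\Pi$ project onto $E^\perp$. The form $H_0=H[X,\tilde G]$ is the restriction of $H[\tilde X,\tilde G]$ to $T_X$. Define
$$\xi_0=-H_0^{-1}P_{T_X}\mathcal HE,\qquad\xi_l=(\Lambda H_0)^{-l}\xi_0,\qquad h=\langle E,\mathcal H(E+\xi_0)\rangle.$$
The configuration $(X,v,\beta,\tilde G)$ is *$(c_0,\delta)$-admissible* if:

- **(A1)** the nonzero eigenvalues of $X$ are at least $1/2$, $\max(\beta,\|\tilde G\|)\le3$, and $H[\tilde X,\tilde G]\succeq c_0$;
- **(A2)** $|hb_*-d\beta|\le\delta$;
- **(A3)** $\|\Pi\mathcal HE\|\le\delta$, and $\|\xi_l\|+\|\Pi\mathcal H\xi_l\|\le\delta$ for $0\le l\le1/\delta$.

These conditions make sense whenever $Xv=0$ and $\tilde G\tilde X=0$. They are stable under small changes of the configuration in spectral norm, with a modulus depending only on $c_0$ and $\delta$. Indeed, $P_{T_X}$, $S$ and $\Lambda^\dagger$ are Lipschitz in the configuration, and $\|\mathcal A\|_{\rm lr}\le C$.

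**Lemma D.1.** *Given $c_0,\eta>0$, there is $\delta>0$ such that the escape orbit of a $(c_0,\delta)$-admissible critical point converges to a critical point $X_+$ on $\mathcal M'_{p+1}$, with*
$$\|X_+-\tilde X\|+\|G(X_+)-\tilde G\|\le\eta,\qquad\|X_+-X\|_F\le C,\qquad f(X_+)\le f(X)-c.$$
*Here $c,C$ depend only on $c_0$. The orbit is bounded, and converges, uniformly in $n$.*

*Proof.* **Step 1: a model system.** For $\xi\in T_X$ and $b\ge0$, put
$$\begin{aligned}\mathcal Q(\xi,b)&=\tfrac12\|\mathcal A(\xi+bE)\|^2-\tfrac12\langle\xi,S[X,\tilde G]\xi\rangle-d\beta b\\&=\tfrac12\langle\xi-b\xi_0,H_0(\xi-b\xi_0)\rangle+\tfrac h2b^2-d\beta b.\end{aligned}$$
By (A1), $h\ge c_0$. By (A2), $\beta\ge c$ and the minimizer has $b=b_*+O(\delta)$. Consider the solution of
$$\dot\xi=-\Lambda\nabla_\xi\mathcal Q,\qquad\dot b=-\tfrac2d\,b\,\partial_b\mathcal Q$$
that leaves the origin with $b\sim e^{2\beta t}$. It satisfies
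$$\xi(t)=b(t)\xi_0-\int_0^\infty e^{-s\Lambda H_0}\xi_0\;\dot b(t-s)\,ds.\tag{D.2}$$

The semigroup contracts the $H_0$-norm. Hence, until $b$ reaches a small constant, $\|\xi\|_F\le Cb$ and $|\dot b/b-2\beta|\le Cb$. This takes until a bounded time, and then $\mathcal Q\le-c$. Since $\mathcal Q$ decreases and $\mathcal Q\ge-d\beta b$, we have $b\ge c$ from then on. Strong convexity gives exponential convergence to the minimizer. For all $t$,
$$\|\xi\|_F+|\dot b|+\int_{-\infty}^t|\dot b|\le Cb,\qquad\dot b\ge(2\beta-Cb)b.$$

The operator $(\Lambda H_0)^{-1}$ is self-adjoint in the $H_0$ inner product, with spectrum in $[0,C]$. For $s\ge s_0$, the functions $x\mapsto e^{-s/x}$ can be uniformly approximated on $[0,C]$ by polynomials of bounded degree and coefficients. The range $s\le s_0$ contributes at most $Cs_0b$ to (D.2). Writing $\bar Z=\xi+bE$, we conclude from (A3) that
$$\|\xi\|+\|\Pi\mathcal H\bar Z\|\le\delta'b,$$
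where $\delta'\ge\delta$ and $\delta'\to0$ as $\delta\to0$.

**Step 2: tracking.** Put
$$\Xi=(\Lambda^{-1}\xi)U=\int_0^\infty e^{-sX}\xi e^{-sX}U\,ds.$$
Since $\|e^{-sX}U\|\le Cs^{-1/2}e^{-cs}$, we have $\|\Xi\|\le C\delta'b$ and $\|\Xi\|_F\le Cb$. The factor $\bar V=(U+\Xi,\sqrt b\,v)$ satisfies $\bar V\bar V^*=X+\bar Z+\Xi\Xi^*$ and
$$\dot{\bar V}=(G-\mathcal H\bar Z)\bar V+\big((\mathcal H\bar Z-\beta E)\Xi,\ \sqrt b\,(\Pi\mathcal H\bar Z)v\big).\tag{D.3}$$
The last term has Frobenius norm at most $C\delta'b$.

Let $F=V-\bar V$ and $Z=VV^*-X$. Then $FV^*+VF^*=Z-\bar Z-\Xi\Xi^*+FF^*$. Subtract (D.3) from $\dot V=(G-\mathcal HZ)V$ and pair with $F$. This gives
$$\tfrac d{dt}\|F\|_F^2+\tfrac12\|\mathcal A(Z-\bar Z)\|^2\le(2\beta+Cb)\|F\|_F^2+C\|F\|_F^4+C\delta'b\|F\|_F+C\delta'^2b^2.$$
So $\phi=\|F\|_F^2/b$ obeys $\dot\phi\le C\sqrt b\,(\phi+\phi^2+\delta'^2)$, with $\phi(-\infty)=0$.

For fixed $T$ and small $\delta'$, it follows that $\|F\|_F\le C_T\delta'$ up to time $T$. Integrating the inequality, we also get $\|\mathcal A(Z-\bar Z)\|\le C_T\delta'$ at some time in $[T-1,T]$.

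Up to an error $C_T\delta'$, $Z-\bar Z$ equals $\xi'=UF_1^*+F_1U^*$, where $F_1$ consists of the old columns of $F$. By (A1), $c_0\|\xi'\|_F^2\le\|\mathcal A\xi'\|^2+C\|F_1\|_F^2$. At that time, therefore, $VV^*$ is within $Ce^{-cT}+C_T\delta'$ of $\bar X=\bar V(\infty)\bar V(\infty)^*$ in Frobenius norm.

**Step 3: trapping.** At $t=\infty$ we have $v^*(\mathcal H\bar Z)v=\beta$, so
$$\|\bar X-\tilde X\|+\|G(\bar X)-\tilde G\|\le C\delta'.$$
By (D.3), $\|P_{T_{\bar X}}G(\bar X)\|_F\le C\delta'$. Also $f(\bar X)-f(X)=\min\mathcal Q+O(\delta')$. Choose $T$ large and then $\delta$ small, and apply Lemma B.1 at $\bar X$. ∎

Now let $X_p'$ be a regular critical point on $\mathcal M_p'$. By Lemmas C.2 and B.1, the flow in $\mathbb S_{p+1}$ started at $X_p'$ converges to a critical point $X_p''=X_p'+o(1)$.

**Lemma D.2.** *There is $c_0=c_0(\epsilon)$ with the following property. For every $\delta>0$, if $rk\ge\rho_0(\epsilon,\delta)$, then $X_p''$ is $(c_0,\delta)$-admissible with overwhelming probability.*

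*Proof.* First consider a Gaussian operator independent of the configuration. Suppose the hypotheses of Lemma H.3 hold on $T_X$ and $T_{\tilde X}$, and that $|\beta-\theta b_*|\le\kappa$. Part (a) of that lemma gives (A1).

The vector $g=\mathcal AE\sim\mathcal N(0,\frac dmI)$ is independent of $\mathcal A\Pi$. With $A=\mathcal A|_{T_X}$, part (b) gives
$$h=g^\top(I-AH_0^{-1}A^\top)g=d\theta+O(\kappa)+o(1),$$
which is (A2) for small $\kappa$.

Given $\mathcal A\Pi$, each $\xi_l$ is linear in $g$. So for a unit rank-one matrix $B$, the numbers $\langle B,\xi_l\rangle$, $\langle B,\Pi\mathcal H\xi_l\rangle$ and $\langle B,\Pi\mathcal HE\rangle$ are conditionally centered Gaussians of variance at most $C_l/m$. A net of size $ke^{Cn}$ bounds the norms in (A3) by $C_l/\sqrt M$.

We reduce to this situation in two cases. Choose $K$ large in terms of $\delta$, and then $\rho_0$ large in terms of $K$.

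*Case 1: $2Mu_p\ge K^2$.* By Lemma C.1 we may work in the comparison model. Up to $o(1)$, the configuration is given by
$$X=\pi_p(Y^{[p+1]}),\qquad\tilde X=\pi_{p+1}(Y^{[p+1]}),\qquad\tilde G=\theta_p(Y^{[p+1]}-\tilde X),\qquad\beta=\theta_pb_*.$$
This is independent of $\tilde{\mathcal A}$. By (B.1) and (H.1), Lemma H.3 applies with $\kappa=O(1/M)$.

Let $\omega=\Delta/\sqrt\zeta$. We have $P_{T_{\tilde X}}\Delta=P_{T_{\tilde X}}(X_\star-\tilde X)+b_*E+o(1)$. So (H.2) bounds the quantity in Lemma H.3(a) by $\mathcal S_{p+1}(u_p)/M+O(1/K)\le1-c$. This proves (A1) for $\mathcal H$.

The independent case gives (A2) and (A3) for $\tilde{\mathcal H}=\tilde{\mathcal A}^*\tilde{\mathcal A}$, with vectors $\tilde\xi_l$. For $Z\in\{E,\tilde\xi_l\}$, the three numbers
$$\langle G,Z\rangle/(\theta\sqrt\zeta),\qquad\langle\omega,Z\rangle,\qquad\langle\tilde{\mathcal A}\omega,\tilde{\mathcal A}Z\rangle$$
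are $O_l(1/K)$. Indeed, the $E$-components of $G/(\theta\sqrt\zeta)$ and $\omega$ are $O(1/K)$. The other contributions are $o(1)$, by linearity in $g$ and because $P_{T_X}G=o(1)$.

By (C.2), $(\mathcal H-\tilde{\mathcal H})Z$ therefore pairs to $O_l(1/K)$ with every unit matrix of block ranks at most $20r$. Induction on $l$ gives $\|\xi_l-\tilde\xi_l\|_F=O_l(1/K)$. So (A2) and (A3) pass to $\mathcal H$.

*Case 2: $2Mu_p<K^2$.* Now $u_p$ is small. By Lemma C.2(ii), the configuration is within $C\sqrt{u_p}+o(1)$ of the deterministic configuration $(X_\star^{[p]},x_{p+1},\theta_p,0)$. Apply the independent case to the latter, with $\mathcal A$ itself, $S=0$ and $\kappa=O(u_p+1/M)$. Stability of (A1)–(A3) finishes the proof. ∎

**Lemma D.3.** *For suitable $c_*$ and $\eta$ depending only on $\epsilon$, with overwhelming probability the endpoint $X'_{p+1}=X_+$ is regular. The exception is the case $p+1=N$, $\sigma=0$, where $X_+=X_\star$.*

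*Proof.* The bound $\zeta\le C_1$ follows from $\|X_+-X\|_F\le C$.

In Case 1, both $z$ and $\Delta$ change by $O(1)$, so $\theta(X_+)=\theta_p+O(1/K)$. The eigenvalues of $S$ at $X_+$ are within $C\eta$ of those of $S[\tilde X,\tilde G]$. Hence (C.1) follows from (B.1) and (H.1).

In Case 2, $\|S\|\le C\eta$ and $\|X_+-X_\star^{[p+1]}\|\le2\eta$. By (B.2), $\Delta(X_+)$ lies within $C\eta\|\Delta(X_+)\|_F$ of the fixed subspace
$$T_{X_\star^{[p+1]}}\oplus\mathbb R\,(X_\star-X_\star^{[p+1]}).$$
This subspace has dimension at most $nrk+1$, so the smallest singular value of $\mathcal A$ on it is at least $c$. Thus $\|z\|^2\ge c\zeta$, and (C.1) follows.

If $p+1=N$ and $\sigma=0$, the equation for $u_p$ gives $d/(2u_p)\ge M-\mathcal S_p(u_p)\ge cM$. So we are in Case 2. Criticality of $X_+$ then gives
$$c\zeta\le\|z\|^2=\langle G,QX_\star Q\rangle\le\|G\|\,\|QX_\star\|_F^2\le C\eta\zeta,$$
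and hence $\zeta=0$. ∎

The point $X_0'=0$ is regular. Lemmas D.1–D.3 now produce a chain $X'_0,\dots,X'_N$, with $\rho_0$ depending only on $\epsilon$.

## E Restoring the Deleted Directions

Fix $p<N$, and let $z_-$ and $z_+$ be the residuals at $X_p''$ and $X'_{p+1}$. Criticality and convexity give
$$\langle z_+,\mathcal AX'_{p+1}\rangle=0,\qquad\langle z_-,\mathcal AX'_{p+1}\rangle\ge f(X_p'')-f(X'_{p+1})\ge c_1.$$
So there is $a\in\mathbb R^m$ with $\|a\|\le C_1$, $\langle a,z_-\rangle=1$ and $\langle a,z_+\rangle=0$. Let $\Omega$ be the open convex set of operators
$$\mathcal A+\theta_p\,a\otimes B+\mathcal D,\qquad B=\sum_{i>p+1}(\lambda_i'-\lambda_i)x_ix_i^*,$$
where $\lambda_i'\in[0,\lambda_{p+2}]$, $\langle B,X_\star\rangle=0$ and $\|\mathcal D\|_{\rm lr}<\delta_1$. For each operator, the data are its measurements of $X_\star$.

**Lemma E.1.** *For some $\delta_1>0$ independent of $n$, the following holds with probability tending to one. Every operator in $\Omega$ has nondegenerate local minimizers $X_p\in\mathcal M_p$ and $X_{p+1}\in\mathcal M_{p+1}$, within $C_1\|\mathcal D\|_{\rm lr}+o(1)$ of $X'_p$ and $X'_{p+1}$. The top eigenvalue of $G(X_p)$ is simple, and the escape orbit $\Gamma_p$ of the full flow converges to $X_{p+1}$.*

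*Proof.* For $X\in\mathbb S_{p+1}$, the term $\theta_pa\otimes B$ leaves $z$, $GX$ and $\mathcal A|_{T_X}$ unchanged. It adds $\theta_p\langle a,z\rangle B$ to $G$, which is $\theta_pB$ at $X_p''$ and zero at $X'_{p+1}$. Lemmas C.2 and B.1 now give the two minimizers and the top spectral gap. At the noiseless endpoint $X_\star$, the Hessian is a Wishart matrix bounded below.

Let $V'(t)$ be the factor of the compressed orbit. It is a function of $y$ and $\mathcal A|_{\mathbb S_{p+1}}$. These are independent of the entries of $\mathcal A$ that couple the deleted directions to the retained ones. So for $i>p+1$, $x_i^*G\,V'(t)$ is conditionally centered Gaussian with variance $O(1/m)$. On every bounded time interval, $V'$ therefore solves the full equation up to an $L^1$ error $O(\delta_1)+o(1)$, uniformly over $\Omega$.

Compare $V'$ with the full escape orbit. By (D.1), at time $-t_1$ they differ by at most $C_1e^{-2\beta t_1}+C_{t_1}(\delta_1+o(1))$. At distance $x$ from the equilibrium, the Jacobian of the flow has top eigenvalue at most $\beta+C_1(x+\delta_1)+o(1)$. By Gronwall's inequality, the difference at time $T$ is at most
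$$C_Te^{-\beta t_1}+C_{T,t_1}(\delta_1+o(1)).$$
Choose $T$ large, then $t_1$ large, then $\delta_1$ small. The full orbit enters the trapping region of Lemma B.1 around $X'_{p+1}$. ∎

## F Transversality

Exclude the last noiseless transition, and fix a block. The equation $\dot w=G(\Gamma_p(t))w$ transports the range of $\Gamma_p(t)$, so it induces an equation on the quotient by that range. In a parallel orthonormal frame of the kernel, the induced equation reads $\dot w=L(t)w$. Here $L(t)$ is Hermitian of some size $n'$, and it converges exponentially to limits $L_\pm$ as $t\to\pm\infty$. The matrix $L_-$ is $G(X_p)$ on $\ker X_p\cap v^\perp$, and $L_+$ is $G(X_{p+1})$ on $\ker X_{p+1}$.

Let $\mathcal U_l$ be the $l$-dimensional space of solutions that tends, as $t\to-\infty$, to the leading $l$-dimensional eigenspace of $L_-$. Let $\mathcal V_q$ be the space of solutions whose forward growth rate is below the $q$th eigenvalue of $L_+$. It has codimension $q$.

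Each of these spaces is defined wherever the corresponding spectral gap is open [8]. It depends analytically on the operator there, since both the orbit and the space are obtained from analytic contractions in exponentially weighted norms. If $\mathcal U_q\cap\mathcal V_q=0$, then $\mathcal U_q$ tends to the leading eigenspace of $L_+$ as $t\to+\infty$.

**Lemma F.1.** *Almost surely on the event of Lemmas C.2 and E.1, the matrices $L_\pm$ have simple spectra and $\mathcal U_q\cap\mathcal V_q=0$ for all $q$.*

*Proof.* Subscripts $\pm$ now refer to the two endpoints, for a variable operator in $\Omega$.

**Step 1: moving $L_\pm$.** Let $X$ be a critical point, and let $e\in\mathbb R^m$ be a unit vector with $\langle e,z\rangle>0$. For a small $B'$ supported on $\ker X$, replace the row $\mathcal A^*e$ by
$$P/\sqrt{\langle P,\Delta\rangle},\qquad P=\langle e,z\rangle\mathcal A^*e+B'.\tag{F.1}$$
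Then $X$ stays critical and $G$ becomes $G+B'$. So $L_-$ and $L_+$ are each submersive functions of the operator wherever $z_\pm\ne0$.

Operators with $z_+=0$ lie in a set of codimension at least $m-\dim\mathcal M_{p+1}\ge4$, and $\|z_-\|>\|z_+\|$ always. Hermitian matrices with a repeated eigenvalue have codimension two or three. Hence the subset $\Omega_0\subset\Omega$ where $z_+\ne0$ and both spectra are simple is open, dense and connected.

**Step 2: generic dimensions.** Fix $q$, and let $k_l$ be the minimum of $\dim(\mathcal U_l\cap\mathcal V_q)$ over $\Omega_0$. It is attained outside a proper analytic subset.

Over the whole space of operators, nondegenerate minimizers and their connecting orbits are covered by countably many analytic branches. On each branch the exceptional operators form a null set. So almost surely $\mathcal A$ itself lies in $\Omega_0$ and attains every $k_l$.

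We have $k_0=0$ and $k_{n'}=n'-q$, with increments $0$ or $1$. Suppose $k_q>0$. Then $k_{l-1}+1=k_l=k_{l+1}$ for some $l$. At every point of $\Omega_0$ that attains $k_{l-1}$ and $k_{l+1}$, it follows that
$$\mathcal U_l=\mathcal U_{l-1}+(\mathcal U_{l+1}\cap\mathcal V_q).\tag{F.2}$$

**Step 3: a crossing inside $\Omega$.** List in decreasing order the values $\lambda_i$, $i>p+1$, in this block, including the appended zero. If the list has an $(l+1)$th entry, replace its $l$th and $(l+1)$th entries $\lambda,\lambda'$ by $(\lambda^2+\lambda'^2)/(\lambda+\lambda')$. This defines an allowed $B$. Otherwise take $B=0$.

By Lemma C.2(ii), the $l$th gap of $L_-$ is now $o(1)$. Close it exactly using (F.1) with $e=z_-/\|z_-\|$. This changes the operator by $o(1)$ in $\|\cdot\|_{\rm lr}$, so we remain in $\Omega$. By Step 1 we may also arrange that $z_+\neq0$ and that no other eigenvalues of $L_-$ coincide.

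The vectors $z_\pm$ are linearly independent. Otherwise $G_-$ would annihilate both endpoints, so $\langle z_-,z_+-z_-\rangle=0$ and $z_+=z_-$, although $f$ strictly decreases along the orbit.

Now apply (F.1) at the final endpoint with $e\perp z_-$ and $B'\perp\Delta_-$. This leaves $G_-$ unchanged. Since $B'$ is subject to only one linear constraint, we can make the spectrum of $L_+$ simple.

**Step 4: contradiction.** Near this crossing, $\mathcal U_{l-1}$, $\mathcal U_{l+1}$ and $\mathcal V_q$ are analytic. Take a generic line through the crossing, with parameter $s$. Then (F.2) holds for small $s\ne0$. The Plücker coordinates of its right side are meromorphic in $s$, so that side has the same limit as $s\uparrow0$ and as $s\downarrow0$.

On the other hand, the double eigenvalue splits linearly in $s$. So the $l$th eigenvector of $L_-$ has orthogonal one-sided limits. Write $\mathcal U_l(t)$ as the graph of a matrix $K(t)$ over the leading eigenspace of $L_-$. Because the $l$th gap is nonnegative, the Riccati equation gives
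$$\tfrac d{dt}\|K\|_F\le C'e^{c't}(1+\|K\|_F^2),\qquad K(-\infty)=0,$$
with constants uniform in $s$. For a fixed, very negative $t$, $\mathcal U_l(t)$ is therefore uniformly close to that eigenspace. Its one-sided limits differ, which contradicts (F.2). Thus $k_q=0$. ∎

## G Proof of Main Result

Fix a large $n$ and an operator satisfying Lemmas C.2, E.1 and F.1. Constants in this appendix may depend on them and on $U_0$, but not on $\alpha$.

Let $\beta_{j,1}>\beta_{j,2}>\cdots$ be the eigenvalues of $G(X_p)$ on $\ker X_p$ in block $j$. By Lemma C.2, the leading ones are $\theta_p\psi_p(\lambda_i)+o(1)$, where $i>p$ runs over the indices in that block. In particular $\beta_{j,1}>0$.

Near $X_p$, split $X$ according to the range and kernel of $X_p$. Let $Z=X_{22}-X_{21}X_{11}^{-1}X_{12}$ be the Schur complement. Then $X-Z\in\mathcal M_p$ follows the flow on $\mathcal M_p$ up to $O(\|Z\|)$, and
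$$\dot Z=PZ+ZP^*,\qquad P=G_{22}-X_{21}X_{11}^{-1}G_{12}.$$
For $q\le\operatorname{rank}Z_j$, let $e_{j,q}$ be the wedge product of the $q$ leading eigenvectors, and set
$$\chi_{j,q}=\frac{e_{j,q}^*(\wedge^qZ_j)e_{j,q}}{\operatorname{tr}\wedge^qZ_j}.$$
Differentiation gives
$$\dot\chi\ge c\chi(1-\chi)-C\|X-X_p\|,\qquad\tfrac d{dt}\log\operatorname{tr}\wedge^qZ_j=2\sum_{l\le q}\beta_{j,l}+O(1-\chi+\|X-X_p\|).\tag{G.1}$$

We prove the following statement by induction.

**$(I_p)$** *There are times $T_p(\alpha)$ with this property. For every $\eta>0$ and every sufficiently large fixed $t_1$, at time $T_p+t_1$ we have $Z\to0$, $\limsup\|X-X_p\|\le\eta$ and $\liminf\chi_{j,q}\ge1-\eta$ as $\alpha\to0$.*

For almost every $U_0$, all $\chi_{j,q}$ are initially positive. This gives $(I_0)$ with $T_0=0$.

**The plateau.** Assume $(I_p)$, and let $T_{p+1}$ be the next time at which $\operatorname{tr}Z$ reaches a small constant $\eta_0$. The point $X_p$ is exponentially stable within $\mathcal M_p$. Together with (G.1), this gives $\|X-X_p\|+1-\chi\le C\eta_0$ up to time $T_{p+1}$. So each nonzero $\operatorname{tr}Z_j$ grows at a rate at least $c$. Using stability and (G.1) again,
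$$\|X-X_p\|+1-\chi_{j,q}\le C\big(e^{-c(t-T_p)}+e^{-c(T_{p+1}-t)}\big).\tag{G.2}$$
The error in (G.1) thus has a bounded integral. The logarithm of the $q$th eigenvalue of $Z_j$ increases by $2\beta_{j,q}(T_{p+1}-T_p)+O(1)$.

**The order of escape.** The eigenvalues of $Z_j$ are comparable to the trailing eigenvalues of block $j$ of $X$. These change by bounded factors in bounded time. So at time $T_{p+1}$, the eigenvalue in the position of index $i>p$, if nonzero, has logarithm
$$-2\log\tfrac1\alpha+2\sum_{q\le p}(T_{q+1}-T_q)\big(\theta_q\psi_q(\lambda_i)+o(1)\big)+O(1).$$
Here $o(1)$ refers to $n\to\infty$ and does not depend on $\alpha$.

Each $\psi_q$ is nondecreasing. By (B.1), $\psi_p(\lambda_{p+1})>\psi_p(\lambda_i)$ for $p<N$ and $i>p+1$. Without the $o(1)$ terms, induction in (3.1) shows that $\tau_{p+1}>\tau_p$, and that for $p<N$ the index $p+1$ reaches exponent zero strictly first. These finitely many strict inequalities persist for large $n$. Hence
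$$\lim_{\alpha\to0}T_{p+1}/\log\tfrac1\alpha=\tau_{p+1}+o(1),$$
and, for $p<N$, all other eigenvalues of $Z(T_{p+1})$ tend to zero.

**The transition.** Let $p<N$. For $Z$ of rank one, use the coordinates $(X-Z,\ Z/\operatorname{tr}Z,\ \operatorname{tr}Z)$. In them, $(X_p,vv^*,0)$ is a hyperbolic equilibrium with a one-dimensional unstable manifold, whose positive branch is $\Gamma_p$. By (G.2), every limit of $X^\alpha(T_{p+1}+\cdot)$ lies on this branch.

In each block, the ratios of consecutive eigenvalues of $Z(T_{p+1})$ tend to zero. Take any $q$ above the rank of that block of $\Gamma_p$ and at most $\min(R,n)$. Along subsequences, the normalized matrix $\wedge^qX_j^\alpha(T_{p+1}+t)$ converges to the rank-one projector associated with a $q$-dimensional subspace.

This subspace contains the range of $\Gamma_p(t)$ and is transported by $\dot w=Gw$. By (G.2), its quotient by that range is the space $\mathcal U_{q'}$ of matching dimension. Except in the last noiseless transition, Lemma F.1 shows that it tends to the leading eigenspace of $L_+$. By Sylvester's identity, $\det(X_{11})\wedge^{q'}Z$ is a principal submatrix of $\wedge^qX$ in the coordinates at $X_{p+1}$. This proves $(I_{p+1})$.

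**The end of the trajectory.** If $\sigma>0$, the plateau estimate applies at $X_N$ as well. If also $R=r$, then $Z=0$ there and the flow converges to $X_N$.

If $\sigma=0$, then $\Gamma_{N-1}$ converges to $X_\star$. So for small $\alpha$, the trajectory enters any prescribed neighborhood of the compact set $\{U:UU^*=X_\star\}$, which consists of global minimizers. The Łojasiewicz inequality bounds the remaining path length by $C\ell(U)^\vartheta$ for some $\vartheta>0$. The same bound holds for gradient descent with small steps [1], and its iterates approximate the flow on bounded time intervals. This proves (a).

Part (b) follows from (G.2), Lemma C.2(i) and the identity $\zeta=\|X-X_\star\|_F^2+\sigma^2$ in the original space. ∎

## H Random Matrix Lemmas

**Lemma H.1.** *Let $Y=X_\circ+\sqrt{2u/n}\,W$, where $X_\circ=\sum_i\lambda_ix_ix_i^*$ has a fixed number of bounded nonnegative spikes and $u$ lies in a compact subset of $(0,\infty)$. The following hold in each block, up to $o(1)$ and with overwhelming probability.*

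- *The spectral distribution is the semicircle law on $[-2\sqrt u,2\sqrt u]$, and the smallest eigenvalue is $-2\sqrt u$.*
- *The leading eigenvalues are $\lambda_i+u/\lambda_i$ for those $i$ with $\lambda_i^2>u$, followed by $2\sqrt u$.*
- *For a simple spike with $\lambda_i^2>u$, the eigenvector $v_i$ satisfies $|x_i^*v_i|^2=1-u/\lambda_i^2$ and $x_l^*v_i=0$ for $l\ne i$.*

*Suppose the first $p$ spikes are the largest, are simple, and exceed $\sqrt u$ by a fixed margin. Put $X=\pi_p(Y)$, $S=S[X,Y-X]$ and $\Delta_\circ=X_\circ-X$. Then*
$$\tfrac1n\operatorname{tr}(I-S)^{-1}=\sum_{i\le p}d_i(1+u/\lambda_i^2)+o(1),\qquad\tfrac1n\operatorname{tr}(I-S)^{-2}=\mathcal S_p(u)+o(1),\tag{H.1}$$
$$\langle\Delta_\circ,(I-S)^{-1}P_{T_X}\Delta_\circ\rangle=2u\sum_{i\le p}d_i(1+3u/\lambda_i^2)+o(1)\le2u\,\mathcal S_p(u)+o(1).\tag{H.2}$$

*Proof.* The listed limits are Wigner's theorem and the results of [7]. Eigenvalues, linear statistics and entries of smooth functions of $Y$ are $O(n^{-1/2})$-Lipschitz in $W$. Gaussian concentration gives the probability bound, and Lipschitz dependence on the parameters gives uniformity.

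At $\hat\lambda=\lambda+u/\lambda$, the semicircle integrals of $(\hat\lambda-x)^{-1}$ and $(\hat\lambda-x)^{-2}$ are $1/\lambda$ and $1/(\lambda^2-u)$. This gives (H.1).

The derivative of $\pi_p$ is $(I-S)^{-1}P_{T_X}$, and $P_{T_X}(Y-X_\circ)=-P_{T_X}\Delta_\circ$. So the left side of (H.2) equals $u\,\partial_u\|\Delta_\circ\|_F^2$ at fixed $W$. Moreover,
$$\|\Delta_\circ\|_F^2=\sum_{i\le p}d_i(2u+3u^2/\lambda_i^2)+\sum_{i>p}d_i\lambda_i^2+o(1).$$
The spectral gaps bound the second derivative in $u$ independently of $n$, so this limit may be differentiated. ∎

**Lemma H.2.** *Let $A$ be $m\times D$ with i.i.d. $\mathcal N(0,1/m)$ entries and $D\le m-1$. If $S$ is symmetric, $\theta>0$ and $\theta^2\operatorname{tr}(\theta-S)^{-2}\le m-1$, then*
$$\mathbb E\,|\det(A^\top A-S+\mathrm i\theta/m)|^2\le Cm^3\det(\theta-S)^2\,e^{2m(\theta-1-\log\theta)}.$$

*Proof.* Take $S=\operatorname{diag}(s_i)$. Define a linear functional on polynomials of degree at most $m-1$ by
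$$\mathcal L(w^j)=\frac{m!}{(m-j)!\,m^j}=\frac{m!}{2\pi\mathrm i\,m^m}\int_{\operatorname{Re}w=\theta}e^{mw}w^{j-m-1}\,dw.$$
Let $I,J$ be column sets with $|I\cap J|=l$. Gram–Schmidt, applied to the common columns first, gives
$$\mathbb E\det(A_I^\top A_I)\det(A_J^\top A_J)=\mathcal L(w^{|I|})\,\mathcal L(w^{|J|})\,\frac{(m+1)(m+2)}{(m+1-l)(m+2-l)}.$$
The fraction equals $(m+1)(m+2)\int_0^1x^{m-l}(1-x)\,dx$. Expanding both determinants in principal minors, the desired expectation is
$$(m+1)(m+2)\int_0^1x^m(1-x)\,\mathcal L_{w_1}\mathcal L_{w_2}\prod_i\Big[\big(w_1-s_i+\tfrac{\mathrm i\theta}m\big)\big(w_2-s_i-\tfrac{\mathrm i\theta}m\big)+\big(\tfrac1x-1\big)w_1w_2\Big]dx.$$

For $j=1,2$, write $w_j=\theta(1+\mathrm iy_j)$ and $q_j=(1+1/m)^2(1+y_j^2)/x$. Put $a_i=\theta^2/(\theta-s_i)^2$. By Cauchy–Schwarz, the $i$th factor has modulus at most
$$(\theta-s_i)^2\prod_{j=1,2}\big(1+a_i(q_j-1)\big)^{1/2}.$$
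Since $D\le m-1$ and $\sum_ia_i\le m-1$, the AM–GM inequality gives $\prod_i(1+a_i(q-1))\le q^{m-1}$ for $q\ge1$.

The powers of $x$ are absorbed by $x^m$, and each contour integral reduces to $\int(1+y^2)^{-1}dy$. Finally, use $m!/m^m\le C\sqrt m\,e^{-m}$. ∎

**Lemma H.3.** *Let $S$ be symmetric on a subspace $V$ of dimension at most $m$. Suppose $\theta\in[a,1]$ and*
$$\|S\|\le(1-a)\theta,\qquad\theta^2\operatorname{tr}(\theta-S)^{-2}\le(1-a)m,\qquad\big|\theta+\tfrac\theta m\operatorname{tr}(\theta-S)^{-1}-1\big|\le\kappa,$$
*where $\kappa$ is small in terms of $a$. Let $\tilde{\mathcal A}$ have $m$ or $m-1$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. The following hold with overwhelming probability, with constants depending only on $a$.*

*(a) If $\omega$ is zero or a fixed unit vector with $\theta\langle\omega,(\theta-S)^{-1}P_V\omega\rangle\le1-a$, then $\|\tilde{\mathcal A}P_{\omega^\perp}\xi\|^2-\langle\xi,S\xi\rangle\gtrsim\|\xi\|_F^2$ on $V$.*

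*(b) For $A=\tilde{\mathcal A}|_V$ and $H=A^\top A-S$, we have $1-\frac1m\operatorname{tr}(AH^{-1}A^\top)=\theta+O(\kappa)+o(1)$.*

*Proof.* Let $\gamma(x)=\frac1m\operatorname{tr}(x-S)^{-1}$.

(a) Write $P=P_{\omega^\perp}$. We use Gordon's inequality, in the form of [26], for $\|x\|^2=\max_y(2\langle y,x\rangle-\|y\|^2)$. It states that the lower tail of the minimum of our form over unit $\xi$ is at most twice the lower tail of the minimum of
$$\tfrac1m\big(\|g'\|\,\|P\xi\|_F-\langle Pg,\xi\rangle\big)_+^2-\langle\xi,S\xi\rangle,$$
where $g,g'$ are independent standard Gaussians.

Choose $\theta'$ below $\theta$ by a small constant. The derivative of $x(1+\gamma(x))$ at $\theta$ is at least $(a-\kappa)/\theta$. Hence $\theta'\gamma(\theta')/(1-\theta')$ is below one by a constant.

For $x\ge0$ we have $(x-y)_+^2\ge\theta'x^2-\frac{\theta'}{1-\theta'}y^2$. So, up to $o(1)$, the last display is bounded below by the form
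$$(\theta'-S)-\theta'\,\omega\otimes\omega-\frac{\theta'}{(1-\theta')m}\,Pg\otimes Pg.$$
In the inner product given by $(\theta'-S)^{-1}P_V$, the two subtracted vectors are asymptotically orthogonal. Each has squared length below one by a constant. The form is therefore bounded below.

(b) Pass to a subsequence along which $\gamma$ converges, and let $\chi(s)$ be the limit of $\frac1m\operatorname{tr}(H+s)^{-1}$. The Marchenko–Pastur equation [22] states that $\chi(s)=\gamma\big(s+1/(1+\chi(s))\big)$ for large $s$. Equivalently, for large $x$,
$$\chi(\phi(x))=\gamma(x),\qquad\phi(x)=x-\frac1{1+\gamma(x)}.$$
By Cauchy–Schwarz, $2\gamma'^2\le\gamma\gamma''$, so $\phi$ is convex. Also $\phi(\theta)=O(\kappa)$ and $\phi'(\theta)\ge a/2$.

By (a), $\chi$ is thus analytic on $\phi([\theta,\infty))$, and the identity extends to $x=\theta$. This gives $\chi(0)=1/\theta-1+O(\kappa)$. The Sherman–Morrison formula, applied to each row, gives
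$$\tfrac1m\operatorname{tr}(AH^{-1}A^\top)\to\frac{\chi(0)}{1+\chi(0)}.$$
This trace is Lipschitz in $A$ on the event that (a) holds and $\|A\|\le3$. Gaussian concentration gives the probability bound. ∎
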